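# One community too many: an $n^{1/5}$ law for variational fits of weighted networks

Claude

*Autonomous unpublished manuscript*

**Public summary**

- Determine how much the variational objective of the Gaussian weighted stochastic block model gains from one superfluous community.
- Show that the optimum spends this community on $n^{1/5+o(1)}$ nodes, a size set by the mean-field approximation.
- Locate the variance floor at which a degenerate community takes over, and find the minimal penalty against overfitting.

**Abstract:** A Gaussian weighted network with $n$ nodes and $K$ communities is fitted by maximizing the mean-field variational objective with $K+1$ communities. The fitted variances are at least $1/T_n$, where $T_n=n^{\tau+o(1)}\to\infty$. We prove that the extra community raises the maximum by $(\max\{(2K+1)/10,\ \tau/2\}+o_P(1))\log n$. If $\tau<(2K+1)/5$, every maximizer recovers the true partition, except that it splits $n^{1/5+o(1)}$ nodes off one community. If $\tau>(2K+1)/5$, the extra community has at most $n^{o(1)}$ nodes. These results give the exact minimal penalty for rejecting one surplus community with the variational objective.

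**Keywords:** weighted network; variational EM; overfitting; minimal penalty; mean-field approximation

**2020 Mathematics Subject Classification:** 05C80; 62F12; 62H30

## 1 Introduction

The weighted stochastic block model (WSBM) lets the law of each edge weight depend on the communities of its endpoints. It is usually fitted by maximizing a variational lower bound on the likelihood [1–3]. Liu, Zhang and Li [1] study the Gaussian version, with a mean and a variance for each block. Their consistency theory takes the number of communities as known and keeps the variances above a floor $1/T_n$. In their yeast example they also try one community too many, and report that a true community is split. We ask which split the objective prefers in this situation, and how much it gains.

Three lines of work bear on this question. The first treats a correctly specified number of communities, where variational and likelihood estimators behave alike [4, 5].

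The second bounds the gain from overfitting in binary networks. Wang and Bickel [6] obtained $O_P(n^{3/2})$, or $O_P(n)$ under a balance condition, and covered the variational objective. Penalties of order $n$ or $n\log n$ appear in Refs. [7, 8]. Recently, Cerqueira, Leonardi and Matias [9] showed that a penalty increment of $((K+1)(K+3)+\epsilon)\log n$ suffices for the likelihood, and applied it to the variational objective in simulations.

The third concerns ordinary mixtures. There the overfitted likelihood ratio can diverge [10], minimal penalties have order $\log\log n$ [11], and variance floors are used to prevent degeneracy [12]. The same degeneracy was noted for the WSBM in Ref. [3].

However, these network results bound the gain only from above. To our knowledge, none gives a lower bound on the variational gain or describes the community that produces it.

In this study we settle both points for one surplus community. The gain has order $\log n$, with an explicit constant that is linear in $K$. For every floor allowed in Ref. [1] that tends to zero polynomially or more slowly, the surplus community has $n^{1/5+o(1)}$ nodes.

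The exponent has a short explanation. Pure noise contains sets of $m$ nodes whose internal mean is shifted by $\mu=2\sqrt{\log(n/m)/m}$, which just pays for labelling them. Around such a set, about $m(m/n)^{1/8}$ nodes have uncertain membership. A product distribution ignores the couplings among these nodes, which have size $\mu$. This is harmless only while $\mu\cdot m(m/n)^{1/8}$ is at most polylogarithmic, that is, up to $m=n^{1/5+o(1)}$. Below this size, larger sets offer more distinguishable parameter values and hence a larger gain.

Several ingredients have precedents. The count of uncertain nodes reaches one at $m=n^{1/9}$, the size at which weak and exact recovery of a hidden community separate [13]. Dense submatrices of noise are studied by moment methods in Refs. [14, 15]. The loss from ignored couplings is the Onsager term of spin-glass theory [16], and Ref. [17] gives general upper bounds on the mean-field error. Our transfer of properties from a planted model follows the idea of Ref. [18].

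Section 2 fixes the model and Section 3 the objective. Section 4 states the results and Section 5 concludes. The proofs are in the Appendix.

## 2 Weighted stochastic block model

The nodes are partitioned into communities $V_1,\dots,V_K$ of sizes $n_k$, and $g(i)$ is the community of node $i$. The weights $a_{ij}=a_{ji}$, $i<j$, are independent with densities $f^*_{g(i)g(j)}$, where $f^*_{kl}=f^*_{lk}$ is the $\mathcal N(\mu^*_{kl},\sigma^{*2}_{kl})$ density. We write $P_0$, $E_0$ and $p_0$ for the law, expectation and density of $A=(a_{ij})$. The partition is deterministic, so the results also cover multinomial labels by conditioning.

**Assumption 1.** The number $K\ge1$ and the densities $f^*_{kl}$ do not depend on $n$. The rows of $(f^*_{kl})$ are distinct, and $\liminf n_k/n>0$ for each $k$.

**Assumption 2.** Fitted variances are at least $1/T_n$, where $T_n\to\infty$ and $\log T_n/\log n\to\tau\in[0,\infty)$.

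Both assumptions are in force throughout. The theory in Ref. [1] requires $\tau\le1/2$. Fitted community proportions are left unrestricted, as in the algorithm of that paper.

## 3 Variational objective with a surplus community

For $K'$ fitted classes, membership probabilities $\beta_{ip}$, proportions $\alpha_p$ and normal densities $f_{pq}=f_{qp}$, the objective is

$$\mathcal L_{K'}=\sum_{i,p}\beta_{ip}\log\frac{\alpha_p}{\beta_{ip}}+\sum_{i<j}\sum_{p,q}\beta_{ip}\beta_{jq}\log f_{pq}(a_{ij}).\tag{1}$$

A maximizer satisfies the equations of variational EM. In the M-step, $\alpha_p$ is the average of the $\beta_{ip}$, and $f_{pq}$ has the weighted mean and variance of its block, with the variance raised to the floor if necessary. In the E-step,

$$\beta_{ip}\propto\alpha_p\exp\Big\{\sum_{j\ne i}\sum_q\beta_{jq}\log f_{pq}(a_{ij})\Big\}.$$

We study the gain

$$\Lambda_n=\max\mathcal L_{K+1}-\max\mathcal L_K .$$

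A *split* of $V_k$ is a membership matrix in which two classes share $V_k$ and every other community has its own class. To describe (1) on splits, take $k=1$ and put $V=V_1$, $N=n_1$. Standardize the weights so that they are $\mathcal N(0,1)$ under $P_0$. This changes the floor by constant factors. The log-density of a normal law relative to $\mathcal N(0,1)$ is

$$\lambda_\eta(a)=\eta\cdot t(a)-\psi(\eta),\qquad t(a)=\Big(a,\frac{a^2-1}{\sqrt2}\Big),$$

where $\psi$ is smooth near $0$ and $\psi(\eta)=|\eta|^2/2+O(|\eta|^3)$.

A set $S\subset V$, with indicators $c_i$, defines three kinds of blocks:

- the *core*, consisting of the pairs inside $S$, with parameter $\eta_{\rm c}$;
- $K$ *side* blocks between $S$ and $V_l\setminus S$, with parameters $\zeta_l$;
- $K$ *bulk* blocks between $V\setminus S$ and $V_l\setminus S$, with parameters $\gamma_l$.

Let $\Theta=(\alpha,\eta_{\rm c},\zeta,\gamma)$, and let $\eta_{ij}$ be the parameter of the pair $ij$. Summing over the pairs that meet $V$, put

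$$G(S,\Theta)=\log\big[\alpha^{|S|}(1-\alpha)^{N-|S|}\big]+\sum_{i<j}\lambda_{\eta_{ij}}(a_{ij}).\tag{2}$$

Then $e^{G(S,\Theta)}p_0(A)$ is a joint law of $(S,A)$, denoted $P_\Theta$.

For $\beta\in[0,1]^V$, let $R_\beta$ be the product law of $S$ with marginals $\beta_i$, and let $E_\beta$ be its expectation. Put

$$G(\beta,\Theta)=E_\beta G(S,\Theta)+\mathrm{Ent}(R_\beta).$$

After the remaining parameters are optimized, (1) equals $G(\beta,\Theta)+\log p_0(A)+\sum_kn_k\log(n_k/n)$, up to an $O_P(1)$ term that does not depend on $(\beta,\Theta)$. Let $G_k^*$ be the maximum of $G$ for splits of $V_k$. By symmetry we may take $\alpha\le1/2$, and we write $m=N\alpha$.

With $\xi_i=c_i-\alpha$, the block parameters can be written uniquely as

$$\eta_{ij}=\begin{cases}\bar\eta_1+(\xi_i+\xi_j)\vartheta_1+\xi_i\xi_j\nu,& i,j\in V,\\ \bar\eta_l+\xi_i\vartheta_l,& i\in V,\ j\in V_l,\ l\ge2.\end{cases}\tag{3}$$

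Here $\nu=\eta_{\rm c}-2\zeta_1+\gamma_1$ is the *interaction*. We collect the node effects in $\theta=(\sqrt{n_l'}\,\vartheta_l)_l\in\mathbb R^{2K}$, where $n_1'=N-1$ and $n_l'=n_l$ otherwise. The *undecided mass* of $\beta$ is $\varphi=\sum_i\beta_i(1-\beta_i)$.

A pair $(\beta,\Theta)$ is *stationary* if it solves the E-step and M-step equations of $G$ up to errors $O(n^{-100})$.

## 4 Theoretical results

Put $L=\log n$. We write $x\lesssim y$ or $x=\tilde O(y)$ if $|x|\le L^Cy$ for a constant $C$. The abbreviation w.h.p. means with $P_0$-probability tending to one. Let $B(S,r)=\{S':|S\triangle S'|\le r\}$.

### 4.1 Asymptotic gain of the variational objective

**Lemma 1.** W.h.p., the membership matrix of every maximizer of $\mathcal L_{K+1}$ is entrywise within $e^{-\sqrt n}$ of a split. Moreover, $\Lambda_n=\max_kG_k^*+O_P(1)$.

Lemma 1 reduces the problem to one community. The next lemma is deterministic.

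**Lemma 2.** Let $H(S)$ be a polynomial of degree two in the indicators $c_i$, with coefficient $J_{ij}$ on $c_ic_j$ for $i<j$. Put $H(\beta)=E_\beta H(S)+\mathrm{Ent}(R_\beta)$. There are absolute constants $c,c_0,C>0$ with the following properties.

(a) Let $\beta\in(0,1)^V$ be a critical point of $H(\beta)$. Let $I$ contain each $i$ independently with probability $2\beta_i(1-\beta_i)$. Then

$$\log\sum_Se^{H(S)}-H(\beta)\ge c\,E\Big(\sum_{i<j\in I}J_{ij}^2\Big)^{1/2}-\log2 .$$

(b) If $r\ge1$ and $r\max|J_{ij}|\le c_0$, then for every $S$,

$$\sum_{S'\in B(S,r)}e^{H(S')}\le C\exp\max_\beta H(\beta).$$

Thus the mean-field approximation starts to lose when the number of undecided nodes reaches the reciprocal of the coupling strength. In the next three propositions, $\epsilon\in(0,1/10)$ is fixed.

**Proposition 1.** W.h.p., every stationary pair with $m\ge n^\epsilon$ and $G(\beta,\Theta)\ge0$ is of one of two types:

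- *sharp*: $m|\nu|^2>1$, $\ m\le n^{1/5+o(1)}$ and $\varphi\lesssim\sqrt m$;
- *diffuse*: $m|\nu|\le n^{o(1)}$.

A sharp pair is close to a single set of nodes. A diffuse pair has almost no interaction, and it behaves like a mixture fitted to the row sums.

**Proposition 2.** The following hold w.h.p.

(a) If $\sum_i\beta_i\le n^\epsilon$, then $\max_\Theta G(\beta,\Theta)\le(\tau/2+(K+5)\epsilon)L$.

(b) Every diffuse pair has $G(\beta,\Theta)\le o(L)$.

(c) Every sharp pair has $G(\beta,\Theta)\le\frac{2K+1}2\log m+o(L)$.

**Proposition 3.** W.h.p., $G_1^*\ge(\tau/2-o(1))L$ and $G_1^*\ge\big(\frac{2K+1}2(\frac15-\epsilon)-o(1)\big)L$.

These bounds match, which gives the first main result.

**Theorem 1.** Under Assumptions 1 and 2,

$$\frac{\Lambda_n}{\log n}\longrightarrow c^*=\max\Big\{\frac{2K+1}{10},\ \frac\tau2\Big\}\quad\text{in probability.}$$

Suppose that a penalized variational criterion charges $c\log n$ for passing from $K$ to $K+1$ communities. By Theorem 1, it prefers $K+1$ w.h.p. if $c<c^*$, and it prefers $K$ w.h.p. if $c>c^*$. In particular, penalties of order $\log\log n$ fail. The BIC-type increment $\frac12\log n+(K+1)\log\binom n2$ succeeds if $\tau<4K+5$ and fails if $\tau>4K+5$.

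### 4.2 Asymptotic structure of the surplus community

For a maximizer of $\mathcal L_{K+1}$, let $\hat m=n\min_p\hat\alpha_p$ and $\hat g(i)=\arg\max_p\hat\beta_{ip}$.

**Theorem 2.** Under Assumptions 1 and 2, for each $\epsilon>0$ the following hold w.h.p. for every maximizer.

(a) If $\tau<(2K+1)/5$, then $\hat g$ is the true partition with a set $\hat S$ split off one community. Moreover, $|\hat S|=(1+o(1))\hat m$ and

$$n^{1/5-\epsilon}\le|\hat S|\le n^{1/5+\epsilon}.$$

(b) If $\tau>(2K+1)/5$, then $\hat m\le n^\epsilon$.

Part (a) includes all $\tau\le1/2$. In that range the pair-counting error used in Ref. [1] equals $n^{-4/5+o_P(1)}$, so the overfitted estimator is still consistent in this metric. Nevertheless, the spurious community looks convincing. Its memberships are nearly hard, and its internal parameters differ from those of its parent by at least a constant times $\sqrt{\hat m}$ nominal standard errors.

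## 5 Conclusions

We have found the leading-order gain from one surplus community in the variational fit of a Gaussian WSBM, together with the size of that community. The mean-field approximation caps the size of a sharply defined spurious community at $n^{1/5+o(1)}$. Variance collapse overtakes this mechanism when the floor falls below $n^{-(2K+1)/5}$.

The results concern global maximizers, and variational EM may stop at a local one. They are also first-order statements on a logarithmic scale, so they need not be accurate at moderate $n$. Several surplus communities and sparse networks are not treated here.

## Appendix

An event is *overwhelming* if its complement has probability $O(n^{-D})$ for every $D$, uniformly in the parameters involved. Polynomially many such events can be intersected. We write $\mathrm{kl}$ for the divergence between Bernoulli laws. Three published inequalities are used.

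- **Finner [19].** If $Y_i\ge0$ depends only on row $i$ of a symmetric matrix with independent entries, then $E\prod_i Y_i\le\prod_i(EY_i^2)^{1/2}$. Hence Bernstein's inequality holds for sums of row functions, with the exponent halved.
- **Bonami [20, Chapter 9].** A polynomial $Y$ of degree two in independent uniform signs satisfies $\|Y\|_2\le C\|Y\|_1$ and $\|Y\|_q\le q\|Y\|_2$ for $q\ge1$.
- **Pisier [21].** A smooth function $\Phi$ of independent standard normals satisfies $\|\Phi-E\Phi\|_q\le C\sqrt q\,\big\||\nabla\Phi|\big\|_q$ for $q\ge1$.

We also use the change of measure

$$E_0\sum_Se^{G(S,\Theta)}\mathbf 1_{\mathcal B}(S,A)=P_\Theta(\mathcal B).\tag{A1}$$

In particular, $Z_\Theta=\sum_Se^{G(S,\Theta)}$ has mean one. Moreover,

$$\log Z_\Theta-G(\beta,\Theta)=\mathrm{KL}(R_\beta\,\|\,P_\Theta(\cdot\mid A))\ge0.$$

### Proof of Lemma 1

The following hold w.h.p.

1. $\max|a_{ij}|\le L$.
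2. Uniformly in $i$ and $l$, the empirical law of $(a_{ij})_{j\in V_l}$ and its second moment approach those of $f^*_{g(i)l}$.
3. The centered matrices of the $a_{ij}$ and of the $a_{ij}^2$ have operator norm $\lesssim\sqrt n$.

It suffices to prove the first assertion along a subsequence of any sequence of such matrices and maximizers. Ignore empty classes. Assume that $n^{-1}\sum_{i\in V_k}\hat\beta_{ip}\to x_{kp}$, and call $p$ *large* if $\sum_kx_{kp}>0$.

By property 2, weights in $[0,1]$ with total $o(n)$ collect only $o(n)$ from $\sum_j(1+a_{ij}^2)$. Weights with total at least $cn$ give each row a bounded second moment and a variance bounded away from zero. We may therefore assume that $\hat f_{pq}$ converges to a nondegenerate $f_{pq}$ whenever $p$ or $q$ is large.

Suppose that neither class is large. If one of them has mass at most $n/L^2$, we use $\log\hat f_{pq}\le CL$, which follows from the floor. Otherwise property 3 bounds $\hat\sigma_{pq}$ from below. In both cases the block contributes at most $o(n^2)$ to (1). Hence

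$$\max\mathcal L_{K+1}-\log p_0(A)\le-\frac{n^2}2\sum_{k,l,p,q}x_{kp}x_{lq}\mathrm{KL}(f^*_{kl}\|f_{pq})+o(n^2).$$

The left side is at least $-Cn$, so $f_{pq}=f^*_{kl}$ whenever $x_{kp}x_{lq}>0$. Since the true rows are distinct, each large $p$ has $x_{kp}>0$ for exactly one $k=k(p)$. Every $k$ occurs. Thus at most one class is not large, and in that case $k(\cdot)$ is a bijection. In either case, for each $p$, the density $f_{pq}$ depends on a large $q$ only through $k(q)$.

For $i\in V_k$, the exponent of class $p$ in the E-step is therefore at most

$$\sum_j\log f^*_{kg(j)}(a_{ij})-n\sum_{l,q}x_{lq}\mathrm{KL}(f^*_{kl}\|f_{pq})+o(n),$$

with equality for large $p$. For a class that is not large, the term $q=p$ is at most $o(n)$ by the two cases above. So $\hat\beta_{ip}\le e^{-cn}$ unless the double sum vanishes, and for each $p$ it vanishes for at most one $k$. This proves the first assertion.

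Deleting these entries and renormalizing the rows gives a split. After an M-step, its objective is within $o(1)$ of the maximum, and it is stationary if $m\ge n^\epsilon$. The same argument with $K$ classes gives

$$\max\mathcal L_K=\log p_0(A)+\sum_kn_k\log(n_k/n)+O_P(1).$$

The second assertion follows. ∎

### Proof of Lemma 2

Put $Q(x)=\sum_{i<j}J_{ij}x_ix_j$ and $x_i=c_i-\beta_i$. At a critical point, the linear terms of $H(S)$ and $\log R_\beta(S)$ in $x$ agree. Therefore

$$e^{H(S)}=e^{H(\beta)}R_\beta(S)\,e^{Q(x)}.\tag{A2}$$

Let $x'$ be an independent copy of $x$ under $R_\beta$. Jensen's inequality gives $\|Q(x)\|_q\le\|Q(x-x')\|_q$.

Choosing each coordinate at random from $x$ or $x'$ shows that $E|Q((x+x')/2)|\le E|Q(x)|$. The identity $Q(x-x')=2Q(x)+2Q(x')-Q(x+x')$ then gives $E|Q(x-x')|\le8E|Q(x)|$.

Given its support $I$, the vector $x-x'$ consists of independent uniform signs. With $W=(\sum_{i<j\in I}J_{ij}^2)^{1/2}$, Bonami's inequalities yield

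$$E|Q(x)|\ge cEW,\qquad\|Q(x)\|_q\le q\|W\|_q .$$

(a) Since $EQ=0$, we have $2Ee^Q\ge1+Ee^Q\ge e^{EQ_+}=e^{E|Q|/2}$. Now sum (A2) over $S$.

(b) Let $\beta$ maximize $H(\beta)$ subject to $\|\beta-\mathbf 1_S\|_1\le r$, which is a linear constraint on the cube. The entropy forces $\beta\in(0,1)^V$. Hence, for some multiplier $\lambda\ge0$, the point $\beta$ is critical for

$$\tilde H(S')=H(S')-\lambda(|S'\triangle S|-r),$$

and $\tilde H(\beta)=H(\beta)$. On the ball we have $\tilde H\ge H$ and $|Q|\le2c_0r$.

Since $E|I|\le2r$, we have $\||I|\|_q\le Cr$ for $1\le q\le r$. Thus $\|Q\|_q\le Cc_0q$ in this range. For small $c_0$, it follows that $R_\beta(|Q|>q/2)\le e^{-q}$ for $1\le q\le r$. Therefore $E_\beta[e^Q\mathbf 1_{B(S,r)}]\le C$. Apply (A2) to $\tilde H$. ∎

### Preliminaries for the propositions

Put $t_{ij}=t(a_{ij})$ and $t_{ii}=0$. Let $D_{il}=\sum_{j\in V_l}t_{ij}$ and $t[x,y]=\sum_{i,j\in V}x_iy_jt_{ij}$. W.h.p., for all $i$, $l$ and $x\in\mathbb R^V$,

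$$\max|a_{ij}|\le L,\quad|D_{il}|\le L\sqrt n,\quad\Big|\sum_{i\in V}D_{il}\Big|\le n\log L,\quad|t[x,x]|\lesssim\|x\|_1\|x\|_2 .\tag{A3}$$

For the last bound, Bernstein's inequality and a union bound give $|t[\mathbf 1_I,\mathbf 1_{I'}]|\lesssim\sqrt{|I||I'|(|I|+|I'|)}$ for all $I,I'$. Integrate over the level sets $I_s$ of the positive and negative parts of $x$, using $\int\sqrt{|I_s|}\,ds\le C\sqrt L\|x\|_2$.

Also w.h.p., for all $I\subset V$ with $|I|\ge L^2$ and all $\nu,\kappa$,

$$\sum_{i<j\in I}(\nu\cdot t_{ij}-\kappa)^2\ge c|I|^2(|\nu|^2+\kappa^2).\tag{A4}$$

To see this, fix three disjoint compact intervals of positive length. By Hoeffding's inequality and a union bound, each contains a fixed fraction of the weights inside every such $I$. A quadratic polynomial with unit coefficient norm is bounded away from zero on one of the intervals.

By (A3), the M-step parameters of any $\beta$ satisfy

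$$|\zeta_l|\lesssim n^{-1/2},\qquad|\gamma_l|\le\frac{C\log L}n+\tilde O(mn^{-3/2}),\qquad|\eta_{\rm c}|\lesssim m^{-1/2}\ \text{ if }m\ge n^\epsilon .\tag{A5}$$

So the floor is inactive when $m\ge n^\epsilon$. In that case, for every $\Theta'$,

$$G(\beta,\Theta)-G(\beta,\Theta')=N\,\mathrm{kl}(\alpha\|\alpha')+\sum_{\rm blocks}w\,\mathrm{KL}(f_\eta\|f_{\eta'}),\tag{A6}$$

where $w$ is the $R_\beta$-expected number of pairs in the block. For any $m\le n^{1/3}$, setting $\gamma=0$ costs $O((\log L)^2)$.

For a stationary pair with $m\ge n^\epsilon$, we may round $\Theta$ to a deterministic grid of mesh $n^{-200}$ and polynomial size. The rounding and stationarity errors change each estimate below by a negligible amount, and we omit them. By Markov's inequality, w.h.p. $\log Z_\Theta\le CL$ on the whole grid.

### Proof of Proposition 1

**Step 1: the undecided mass is small.** Since $G\ge0$,

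$$\mathrm{KL}(R_\beta\,\|\,P_\Theta(\cdot\mid A))\le CL.\tag{A7}$$

The couplings of $G(\cdot,\Theta)$ are

$$J_{ij}=(\lambda_{\eta_{\rm c}}-2\lambda_{\zeta_1}+\lambda_{\gamma_1})(a_{ij})=\nu\cdot t_{ij}-\kappa,$$

where $\bar J:=|\nu|+|\kappa|\lesssim m^{-1/2}$. If $\varphi\ge L^2$, the set $I$ of Lemma 2(a) has at least $\varphi$ elements with probability at least $1/2$. Then (A4) and (A7) give $\bar J\varphi\le CL$. So in all cases

$$\bar J\varphi\lesssim1.\tag{A8}$$

**Step 2: the signal is bounded.** Put $\ell=\log(1/\alpha)$ and $v=\alpha(1-\alpha)$. At the M-step,

$$G=\sum_{\rm blocks} w\,\mathrm{KL}(f_\eta\|f_0)-\sum_i\mathrm{kl}(\beta_i\|\alpha).$$

The last sum is at most $m(\ell+1)$, and $G\le CL$. Each $w$ is $1+o(1)$ times its value under independent Bernoulli$(\alpha)$ labels. The terms of (3) are orthogonal under such labels. Hence

$$(1-o(1))\Big(\frac{Nv}2|\theta|^2+\frac{N^2v^2}4|\nu|^2\Big)\le m(\ell+1)+CL .$$

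Thus $s=|\theta|^2+Nv|\nu|^2$ satisfies $s\le4\ell+o(L)$. If $m|\nu|^2\le1$, then $s\le2\ell+o(L)$. In particular, $|\theta|\le L$.

**Step 3: the planted model has many uncertain nodes.** Let $h_i(S)=G(S\cup\{i\},\Theta)-G(S\setminus\{i\},\Theta)$. Under $P_\Theta$, the event $||S|-m|\le L\sqrt m$ is overwhelming. Condition on such an $S$.

For $i\in V\setminus S$, we have $h_i=-\ell+O(1)+Y$, where $Y$ is the log-likelihood ratio between the two labels based on row $i$. The squared differences of the natural parameters along this row sum to $s+o(L)$. So for $x\in[0,1]$,

$$\log Ee^{xY}=-x(1-x)s/2+o(L).$$

Under the law tilted by $e^{xY}$, the variable $Y$ has mean $(x-\frac12)s+o(L)$ and variance $O(L)$. Chebyshev's inequality under this law gives

$$Ee^{-|h_i|}\ge\exp\big\{-x^2s/2-|(x-\tfrac12)s-\ell|-o(L)\big\}.$$

For $x=3/4$, the exponent is $-\ell-s/32-o(L)\ge-9\ell/8-o(L)$. If $m|\nu|^2\le1$, the choice $x=1$ gives $-\ell-o(L)$. Hence $\sum_{i\in V\setminus S}Ee^{-|h_i|}\ge\varphi^*$, where

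$$\varphi^*=\begin{cases}n^{-o(1)}m\alpha^{1/8},&m|\nu|^2>1,\\ n^{-o(1)}m,&m|\nu|^2\le1.\end{cases}$$

Finner's inequality gives $E\exp(-\frac12\sum_ie^{-|h_i|})\le e^{-\varphi^*/4}$. So if $\varphi^*\ge L^2$, the complement of

$$\mathcal B=\Big\{\sum_{i\in V}e^{-|h_i(S)|}<\varphi^*/4\Big\}$$

is overwhelming under $P_\Theta$.

**Step 4: transfer to $R_\beta$.** Suppose that $\varphi^*\ge L^2$. By (A1), a union bound over the grid, and $Z_\Theta\ge1$, w.h.p. $P_\Theta(\mathcal B\mid A)$ is smaller than every power of $1/n$. Then (A7) gives

$$R_\beta(\mathcal B)\le\frac{CL+\log2}{\log(1/P_\Theta(\mathcal B\mid A))}=o(1).$$

By the E-step, $h_i(S)-\operatorname{logit}\beta_i=\sum_jJ_{ij}(c_j-\beta_j)$. The summands are $\lesssim m^{-1/2}$, and by (A8) so is the variance of the sum under $R_\beta$. By Bernstein's inequality, all these sums lie in $[-1,1]$ with $R_\beta$-probability $1-o(1)$.

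Since $\beta_i(1-\beta_i)\ge\frac14e^{-|\operatorname{logit}\beta_i|}$, we obtain $\varphi\ge c\varphi^*$. Thus $|\nu|\varphi^*\lesssim1$ by (A8). This also holds trivially if $\varphi^*<L^2$.

If $m|\nu|^2\le1$, the pair is therefore diffuse. Otherwise $m^{1/2}\alpha^{1/8}\le n^{o(1)}$, which means $m\le n^{1/5+o(1)}$. In this case (A8) also gives $\varphi\lesssim\sqrt m$. ∎

### Proof of Proposition 2(a)

Put $M=n^\epsilon$, and let $\Theta$ be the M-step of $\beta$. Its core mean and variance satisfy $|\mu|\le L$ and $c/T_n\le\sigma^2\le L^2$. Modify $\Theta$ as follows:

- set $\gamma=0$, and round $m$ up to a positive integer;
- round $\zeta$ to mesh $(nM)^{-1/2}$;
- round $\log\sigma$ upward to mesh $M^{-2}$, and round $\mu$ to mesh $M^{-1}T_n^{-1/2}$.

The core has weight at most $M^2$, and each side block has weight at most $nM$. So $G$ decreases by $O((\log L)^2)$. By (A5), the result lies in a deterministic set of size $\lesssim M^{K+4}T_n^{1/2}$. Apply Markov's inequality to the sum of $Z_\Theta$ over this set. ∎

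### Proof of Proposition 2(b)

**Step 1: a mixture for the row sums.** Let $X_i=(D_{il}/\sqrt{n_l'})_l$ and

$$\Psi(\theta)=\log E_0e^{\theta\cdot X_i}=\sum_ln_l'\psi(\vartheta_l).$$

For a centered Bernoulli$(\alpha)$ variable $\xi$, define

$$\rho(x)=E_\xi e^{\xi\theta\cdot x-\Psi(\xi\theta)},\qquad\Gamma=\sum_{i\in V}\log\rho(X_i),\qquad\chi^2=NE_0\big(\sqrt{\rho(X_i)}-1\big)^2 .$$

Let $b(x)$ be the fraction of $\rho(x)$ contributed by $\xi=1-\alpha$, and put $y(x)=|\theta|(\alpha+b(x))$. We claim that w.h.p., uniformly over $1/N\le\alpha\le1/2$ and $|\theta|\le L$,

$$N\alpha^2|\theta|^4\lesssim\chi^2,\qquad\Gamma\le CL-\chi^2,\qquad\Gamma\le C\log L .\tag{A9}$$

Let $e=\theta/|\theta|$. The third and fourth derivatives of $\Psi$ are $O(n^{-1/2})$, so $E_0[(\rho-1)(e\cdot X_i)^2]=(1+o(1))v|\theta|^2$. By Cauchy–Schwarz, the left side is $\lesssim\chi/\sqrt N$. This proves the first bound.

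Finner's inequality gives $E_0e^{\Gamma/4}\le e^{-\chi^2/4}$. On (A3), both $\Gamma$ and $\chi^2$ have polynomial Lipschitz constants. A union bound over a polynomial grid proves the second bound.

For the third, let $\partial$ denote $\alpha\,\partial/\partial\alpha$ or $|\theta|\,\partial/\partial\theta_k$. For $|x|\le L^2$,

$$|b-\alpha|\lesssim y,\qquad|\partial\log\rho|\lesssim|\theta|y,\qquad(1+\sqrt\rho)|\theta|y\lesssim|\sqrt\rho-1|+\alpha|\theta|^2 .\tag{A10}$$

If $|\theta|\le L^{-3}$, these follow from Taylor's formula and $E\xi=0$. Indeed, then $b\asymp\alpha$ and $|\rho-1|+|\partial\rho|\lesssim\alpha|\theta|^2$.

If $|\theta|>L^{-3}$, powers of $|\theta|$ can be ignored. The logarithmic derivatives of the two terms of $\rho$ are $\tilde O(1)$ and $\tilde O(\alpha)$, which gives the second inequality. The term $(1-b)\rho$ is at least $1-\tilde O(\alpha)$. This gives $b\lesssim|\sqrt\rho-1|+\alpha$, and hence the third.

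The event $|X_i|\le L^2$ is overwhelming under both $P_0$ and $\rho P_0$. Since $E_0[\rho\,\partial\log\rho]=0$, we have $E_0\partial\Gamma=NE_0[(1-\rho)\partial\log\rho]$. By (A10) and the first bound of (A9), this mean and the sum of the variances of the terms of $\partial\Gamma$ are $\lesssim1+\chi^2$. Bernstein's inequality and a grid give $|\partial\Gamma|\lesssim1+\chi^2$ uniformly. So $|\partial\Gamma|\lesssim1$ wherever $\Gamma\ge0$.

A point with $\Gamma\ge1$ has $|\theta|\ge1/n$. On that range, take the prior that is uniform in $\log\alpha$, $\log|\theta|$ and $\theta/|\theta|$. Around such a point, $\Gamma$ drops by at most one on a set of prior mass $L^{-C}$. The prior integral of $e^{\Gamma/4}$ has mean at most one. Markov's inequality completes the proof of (A9).

**Step 2: removing the interaction.** Let $\Theta^\circ$ be $\Theta$ with $\nu=0$ in (3), and let $\eta^\circ_{ij}$ be its parameters. Put $b_i=b(X_i)$, $u_i=\beta_i-\alpha$ and $\mathcal K=\sum_i\mathrm{kl}(\beta_i\|b_i)$. The Gibbs variational identity at each node gives

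$$G(\beta,\Theta^\circ)=\Gamma-\mathcal K+\sum_l\bar\eta_l\cdot\Sigma_l-E_\beta\Big[\sum_{i<j}\psi(\eta^\circ_{ij})-\sum_{i\in V}\Psi(\xi_i\theta)\Big].$$

Here $\Sigma_l$ is the sum of $t_{ij}$ over the pairs between $V$ and $V_l$, so $|\Sigma_l|\le n\log L$.

The bracket is a sum over pairs of $\psi(\bar\eta_l+x+x')-\psi(x)-\psi(x')$. Here $x=\xi_i\vartheta_l$ and $x'=\xi_j\vartheta_l$, with $\xi_j=0$ outside $V$. Because $\sum_i u_i=0$, replacing $R_\beta$ by independent Bernoulli$(\alpha)$ labels changes the expectation by $O(|\vartheta_1|^2\|u\|_2^2)=O(\alpha|\theta|^2)$.

After this replacement, $x$ and $x'$ are independent and centered. Taylor expansion in each shows that every pair contributes at least $|\bar\eta_l|^2/4-C\alpha^2|\vartheta_l|^4$. Maximizing over $\bar\eta$ yields

$$G(\beta,\Theta^\circ)\le\Gamma-\mathcal K+C(\log L)^2+C\alpha^2|\theta|^4 .\tag{A11}$$

By (A6), $G(\beta,\Theta)-G(\beta,\Theta^\circ)\le Cm^2|\nu|^2\le n^{o(1)}$. Together with $G\ge0$, (A9) and (A11), this gives

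$$\chi^2+\mathcal K\le n^{o(1)},\qquad\alpha|\theta|^2\le n^{-1/2+o(1)}.\tag{A12}$$

It remains to show that $G(\beta,\Theta)-G(\beta,\Theta^\circ)=o(1)$. By concavity in $\nu$, this difference is at most

$$\tfrac12\,\nu\cdot\Big(t[u,u]-\sum_{i\ne j\in V}E_\beta\big[\xi_i\xi_j\nabla\psi(\eta^\circ_{ij})\big]\Big).$$

Add to the last sum the terms $i=j$, using two independent copies of the label. These terms total $\tilde O(mn^{-1/2})$. The completed sum is $N^2v^2$ times a second difference of $\nabla\psi$, and so is $O(m\alpha|\theta|^2)$. Since $m|\nu|\le n^{o(1)}$, it suffices to prove

$$|t[u,u]|\le mn^{-\epsilon/2+o(1)}.\tag{A13}$$

**Step 3: the quadratic form.** Fix a grid point with $\chi\le n^{o(1)}$. Put $u^0_i=b_i-\alpha$, $y_i=y(X_i)$ and $U^2=1+NE_0y_i^2$. The two ranges of $|\theta|$ in Step 1 give

$$U^2\lesssim1+\chi^2+m\alpha|\theta|^2\le mn^{-\epsilon+o(1)}.$$

The following estimates hold with overwhelming probability. First, $\|u^0\|_2\lesssim\|y\|_2\lesssim U$ by Bernstein's inequality.

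Deleting $t_{ij}$ from $X_j$ changes $u_j^0$ by $\tilde O(y_j/\sqrt n)$, because $\operatorname{logit}b(x)-\theta\cdot x$ is constant. After these deletions, $(u_j^0)_{j\ne i}$ is independent of row $i$. Hence

$$\max_i\Big|\sum_{j\in V}t_{ij}u^0_j\Big|\lesssim U.\tag{A14}$$

Let $\Phi=t[u^0,u^0]$. By (A14),

$$|\partial\Phi/\partial a_{ij}|\lesssim y_iy_j+U(y_i+y_j)/\sqrt n,$$

with $y_j=0$ outside $V$. So $|\nabla\Phi|\lesssim U^2$. Off this event, the gradient is bounded by a polynomial in $n$ and $\max|a_{ij}|$. Pisier's inequality with arbitrarily large fixed $q$ gives $|\Phi-E_0\Phi|\le n^{o(1)}U^2$ with overwhelming probability.

After $t_{ij}$ is deleted from both rows, $u_i^0$, $u_j^0$ and $a_{ij}$ are independent. Expanding around the deleted versions and using $E_0y_i\le U/\sqrt N$, we find

$$|E_0\Phi|\lesssim n|E_0u_i^0|\,U+U^2.$$

Since $E_0[\rho b]=\alpha$, Cauchy–Schwarz gives $|E_0u_i^0|=|E_0[(1-\rho)u_i^0]|\lesssim\chi(U+\chi)/N$. Thus $|\Phi|\le n^{o(1)}U^2$. These bounds hold simultaneously over the grid.

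Finally, put $\delta=u-u^0=\beta-b$. From $\mathrm{kl}(p\|q)\ge(\sqrt p-\sqrt q)^2$ we get $\|\delta\|_1\le2\sqrt{m\mathcal K}+\mathcal K$. Pinsker's inequality gives $\|\delta\|_2^2\le\mathcal K$. By (A3), (A12) and (A14),

$$|t[u,u]|\lesssim|\Phi|+\|\delta\|_1U+\|\delta\|_1\|\delta\|_2\le n^{o(1)}(U^2+\sqrt m\,U).$$

This proves (A13). Now (A9), (A11) and (A12) give $G\le C(\log L)^2$. ∎

### Box priors

Let $n^c\le M\le n^{1/4}$, and describe the core by its mean $\mu$ and standard deviation $\sigma$. A *box prior* $\pi$ sets $\gamma=0$ and draws the other coordinates independently and uniformly from intervals on which

$$m\asymp M,\qquad|\zeta_l|\lesssim n^{-1/2},\qquad|\mu|+|\sigma-1|\lesssim M^{-1/2}.$$

The interval lengths are $M$, $n^{-1/2}$ and $M^{-1/2}$ respectively, up to powers of $L$.

A *cell* is a sub-box with corresponding lengths $M^{1/2}$, $(nM)^{-1/2}$ and $M^{-1}$, again up to powers of $L$. There are $2K+3$ coordinates, so a cell has mass $M^{-(2K+3)/2}$ up to powers of $L$.

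For a radius $r\le M^{3/4}$, put

$$F(S)=\int e^{G(S,\Theta)}\,d\pi(\Theta),\qquad Z(S)=\sum_{S'\in B(S,r)}F(S').$$

Let $\mathbb Q$ be the law obtained by drawing $\Theta\sim\pi$ and then $(S,A)\sim P_\Theta$.

**Lemma 3.** Let $|S|\asymp M$. Suppose that $a_{ij}=\mu+\sigma g_{ij}$ inside $S$, where $(\mu,\sigma)$ lies in the box, $\max|g_{ij}|\le L$ and $|\sum_{i<j\in S}t(g_{ij})|\le LM$. Then, for any values of the other weights,

$$\partial_\mu\log Z(S)=\binom{|S|}2\big(\langle\mu'\rangle+\tilde O(M^{-3/4})\big),$$

$$\partial_\sigma\log Z(S)=\binom{|S|}2\big(2\langle\sigma'-1\rangle+\tilde O(M^{-3/4})\big).$$

Here $\langle\cdot\rangle$ averages over $(S',\Theta')$, $S'\in B(S,r)$, with weights proportional to $e^{G(S',\Theta')}d\pi(\Theta')$.

*Proof.* The derivative of $G(S',\Theta')$ in any $a_{ij}$ inside $S$ is $\tilde O(M^{-1/2})$. All but $r|S|$ of these pairs lie in the core of $S'$. There the derivative equals $\mu'+2(\sigma'-1)g_{ij}+\tilde O(1/M)$. Sum against $\partial_\mu a_{ij}=1$ or $\partial_\sigma a_{ij}=g_{ij}$, and average. ∎

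Under $\mathbb Q$, the hypotheses on $S$ and $g$ are overwhelming and do not involve $(\mu,\sigma)$.

### Proof of Proposition 2(c)

Choose a power of two $M$ with $M\le m\le2M$. By (A5),

$$\nu=(\mu,\sqrt2(\sigma-1))+o(M^{-1/2}).$$

So one of the four quantities $\pm\mu$, $\pm(\sigma-1)$ exceeds $0.4M^{-1/2}$. Take the box prior in which this quantity ranges over $[0.1M^{-1/2},L^CM^{-1/2}]$, with $m\in[M/2,4M]$ and the other ranges twice those allowed by (A5). Only $O(L)$ deterministic priors arise. Let $r=M^{3/4}$.

Put $S_0=\{i:\beta_i>1/2\}$. Since $\|\beta-\mathbf 1_{S_0}\|_1\le2\varphi\lesssim\sqrt M$, the law $R_\beta$ gives mass at least $1-e^{-cr}$ to $B(S_0,r/2)$. Apply the Gibbs variational inequality to $R_\beta$ conditioned on this ball. For every $\Theta'$ in the box, it gives

$$\sum_{S\in B(S_0,r/2)}e^{G(S,\Theta')}\ge e^{G(\beta,\Theta')-1}.$$

By (A6), $G(\beta,\Theta')\ge G(\beta,\Theta)-o(L)$ on a cell. Therefore

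$$\sum_{S\in B(S_0,r/2)}F(S)\ge e^{G(\beta,\Theta)-o(L)}M^{-(2K+3)/2}\ge n^{-C}.\tag{A15}$$

W.h.p., $\sum_SF(S)\le n$ for all the priors. So each $S\in B(S_0,r/2)$ has $|\log Z(S)|\le CL$. The left side of (A15) is thus at most

$$Y=\sum_SF(S)\mathbf 1\{|\log Z(S)|\le CL\}.$$

By (A1), $E_0Y=\mathbb Q(|\log Z(S)|\le CL)$. Condition on $S$, $g$, the weights outside the core, and all parameters except the distinguished coordinate. By Lemma 3, $\log Z(S)$ is monotone in that coordinate, with absolute slope at least $cM^{3/2}$. The coordinate is uniform on an interval of length at least $M^{-1/2}$.

Hence $E_0Y\lesssim1/M$, and w.h.p. $Y\lesssim1/M$ for all the priors. Comparison with (A15) gives $e^G\le n^{o(1)}M^{(2K+1)/2}$. ∎

### Proof of Proposition 3

**The first bound.** The sums $\sum_{j\in V\setminus\{i\}}a_{ij}$, $i\in V$, are Gaussian with common correlation $1/(N-1)$. So w.h.p. two of them exceed $\sqrt{(2-o(1))NL}$. Let $S=\{i,j\}$ consist of these nodes, and take $\alpha=2/N$ and $\zeta_1=(\sqrt{2L/N},0)$. Set the other side and bulk parameters to zero.

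The side block gains at least $(2-o(1))L$, and the labels cost $2L+O(1)$. A core with mean $a_{ij}$ and variance at the floor gains at least $\frac12\log T_n-O(1)$. This proves the first bound.

**The second bound.** Put

$$M=n^{1/5-\epsilon},\qquad\ell=\log(N/M),\qquad\mu_0=2\sqrt{\ell/M},\qquad r=\sqrt M/L^5 .$$

This choice of $M$ ensures that

$$\tfrac12\log M\le\ell/8-cL.\tag{A16}$$

Use the box prior

$$|m/M-1|\le1/L,\qquad\|\zeta\|_\infty\le n^{-1/2},\qquad|\mu/\mu_0-1|\le L^{-1/2},\qquad|\sigma-1|\le M^{-1/2}.$$

Let $z=1/(ML)$ and $\mathcal W_S=\{z\le Z(S)\le ez\}$. We apply the second moment method to

$$Y=\sum_SF(S)\mathbf 1_{\mathcal W_S\cap\mathcal G_S},$$

where $\mathcal G_S$ is the following regularity event.

**Step 1: regular sets are close or have small overlap.** Fix a small constant $c_1\in(0,1)$, chosen in Step 3. Put $q_d=3/4$ for $d\le M/L$, and $q_d=1-c_1/4$ otherwise. Call $S$ *admissible* if $||S|/M-1|\le2/L$. The event $\mathcal G_S$ requires that $S$ be admissible and that the following hold.

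1. For every $i\in V$, $\ |\sum_{j\in S}t_{ij}|\le L\sqrt M$.
2. For every $I\subset S$ with $d=|I|\ge r/2$, the mean weight of the pairs of $S$ that meet $I$ exceeds $q_d\mu_0$.
3. Let $S'$ be admissible with $|S\cap S'|\ge c_1M$, and put $I=S'\setminus S$. If $d=|I|\ge\max\{r/2,|S\setminus S'|\}$, then the mean weight of the pairs of $S'$ that meet $I$ is below $q_d\mu_0$.

We show that $\mathcal G_S$ is overwhelming under $\mathbb Q$. Admissibility and condition 1 follow from Bernstein's inequality.

In condition 2 with $d\le M/L$, there are $(1+o(1))dM$ pairs. A given $I$ fails with probability at most $e^{-(1-o(1))d\ell/8}$. There are at most $M^{(1/2+o(1))d}$ choices of $I$, so (A16) suffices. For $d>M/L$, the failure probability is $e^{-cd\ell}$ and there are $e^{O(d\log L)}$ choices.

In condition 3, all the weights involved have mean $O(n^{-1/2})$ and variance $1+o(1)$. For $d>M/L$, there are at least $(1+c_1-o(1))dM/2$ pairs and at most $e^{(1+o(1))d\ell}$ choices of $S'$. Each fails with probability at most $\exp\{-(q_d^2(1+c_1)-o(1))d\ell\}$, and $q_d^2(1+c_1)>1$.

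For $d\le M/L$, the sums inside $I$ and over $I\times(S\setminus S')$ are uniformly $O(d^{3/2}\sqrt L)=o(\mu_0dM)$. So only the sum over $I\times S$ matters. It exceeds $(\frac34-o(1))\mu_0dM$ with probability at most $e^{-(9/8-o(1))d\ell}$. There are at most $e^{d\ell}M^{(1/2+o(1))d}$ choices of $I$, and (A16) applies again.

If $\mathcal G_S$ and $\mathcal G_{S'}$ both hold, then

$$|S\triangle S'|\le r\quad\text{or}\quad|S\cap S'|<c_1M.\tag{A17}$$

Otherwise, assuming by symmetry that $|S'\setminus S|\ge|S\setminus S'|$, condition 3 for $S$ would contradict condition 2 for $S'$.

**Step 2: the first moment.** Under $\mathbb Q$, write the core weights as $\mu+\sigma g_{ij}$ and condition on everything except $\mu$. On an overwhelming event, uniformly in $\mu$ and in $\Theta'$ from the box,

$$G(S,\Theta')=-M\ell+\frac{M^2}2\Big(\mu\mu'-\frac{\mu'^2}2\Big)+O(M).$$

Within the ball, changing one label alters $G$ by $O(L^3\sqrt M)$. The ball has $e^{O(rL)}$ elements. Both effects are absorbed in $O(M)$, so

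$$\log Z(S)=M\ell\,(\mu^2/\mu_0^2-1)+O(M).$$

Thus $\log Z(S)$ crosses the whole interval $[\log z,\log z+1]$ as $\mu$ runs through its range. By Lemma 3, its slope is $(1+o(1))\mu_0M^2/2$. Hence (A1) and Step 1 give

$$E_0Y=(1+o(1))p_*,\qquad p_*=\frac{\sqrt L}{\mu_0^2M^2}\asymp\frac1{M\sqrt L}.$$

**Step 3: the second moment.** Pairs with $|S\triangle S'|\le r$ contribute at most $ez\,E_0Y=o(p_*^2)$ to $E_0Y^2$. By (A17), it remains to treat admissible pairs with $k=|S\cap S'|<c_1M$.

Draw $(\Theta,S)$ and $(\Theta',S')$ independently from the prior and the label law. The product of their two likelihood ratios for $A$ equals the likelihood ratio with parameters $\eta_{ij}+\eta'_{ij}$, multiplied by

$$\exp\sum_{i<j}\big[\psi(\eta_{ij}+\eta'_{ij})-\psi(\eta_{ij})-\psi(\eta'_{ij})\big].$$

The exponent is at most

$$C\sum_{i<j}|\eta_{ij}||\eta'_{ij}|\le C_0\big(k^2L/M+k+M^2/n\big).$$

The overlap equals $k$ with probability at most $(2M^2/N)^k$. Choose $c_1$ with $C_0c_1\le1/10$. Then the terms with $1\le k<c_1M$ contribute $O(M^2n^{-9/10})=o(p_*^2)$.

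For $k=0$, the factor is $1+o(1)$. Under the law with parameters $\eta_{ij}+\eta'_{ij}$, the two cores have weights $\mu+\sigma g_{ij}$ and $\mu'+\sigma'g_{ij}$. Condition on everything except $(\mu,\mu')$, and consider the map

$$(\mu,\mu')\mapsto(\log Z(S),\log Z(S')).$$

On an overwhelming event, Lemma 3 gives its diagonal derivatives. A set in $B(S,r)$ meets at most $r|S'|$ pairs inside $S'$, so the off-diagonal derivatives are $\tilde O(r\sqrt M)$. The Jacobian matrix is therefore $\frac12\mu_0M^2(\mathrm{Id}+o(1))$ throughout the square of values of $(\mu,\mu')$.

It follows that the map is injective. By change of variables, $\mathcal W_S\cap\mathcal W_{S'}$ has conditional probability at most $(1+o(1))p_*^2$. Hence $E_0Y^2\le(1+o(1))(E_0Y)^2$. So w.h.p. some $S$ satisfies $\mathcal G_S$ and $Z(S)\ge z$.

**Step 4: from the integral to a maximum.** Call $(S',\Theta)$ *typical* if two conditions hold. First, $||S'|-m|\le L\sqrt M$. Second, in the core and in each side block, the average of $t_{ij}$ is within $L/\sqrt w$ of $\nabla\psi(\eta)$, where $w$ is the number of pairs. By (A1), w.h.p. the atypical pairs contribute less than $z/2$ to $\sum_{S'}F(S')$.

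Let $S$ be the set found in Step 3, and let $S'\in B(S,r)$. By condition 1 and (A3), passing from $S$ to $S'$ changes the core sum by $\tilde O(M)$ and each side sum by $\tilde O(\sqrt{nM})$. The block sizes change by a factor $1+O(M^{-1/2})$. Hence all $\Theta$ that are typical for some $S'\in B(S,r)$ lie in one cell.

For every $\Theta$ in the box, $\max|J_{ij}|\le L^3/\sqrt M$, so Lemma 2(b) applies with radius $r$. Integrating over the cell gives

$$z/2\lesssim M^{-(2K+3)/2}e^{G_1^*}.$$

Thus $G_1^*\ge\frac{2K+1}2\log M-O(\log L)$. ∎

### Proof of Theorem 1

Apply Propositions 1–3 to each of the $K$ communities. A maximizer of $G$ has $G\ge0$. If it has $m\le n^\epsilon$, Proposition 2(a) applies. Otherwise it is diffuse or sharp, and Proposition 2(b) or (c) gives $G\le(\frac{2K+1}{10}+o(1))L$. Proposition 3 supplies the matching lower bounds. Let $\epsilon\to0$ and use Lemma 1. ∎

### Proof of Theorem 2

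By Lemma 1 and Theorem 1, the split obtained from any maximizer has $G=(c^*+o_P(1))L$. Apply Propositions 1 and 2 with a sufficiently small value of their $\epsilon$.

If $\tau>(2K+1)/5$, neither a diffuse pair nor a sharp pair reaches this value. So $m<n^\epsilon$, which proves (b).

If $\tau<(2K+1)/5$, Proposition 2(a) and (b) force the pair to be sharp. Then Proposition 2(c) gives $m\ge n^{1/5-o_P(1)}$, and Proposition 1 gives $m\le n^{1/5+o(1)}$. Since $\varphi\lesssim\sqrt m$, rounding assigns $m+\tilde O(\sqrt m)$ nodes to the surplus class. By Lemma 1, all other nodes are assigned to the classes of their true communities. This proves (a). ∎
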